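# Strong monotonicity of the heat equation with nonlocal radiation interface conditions under nonnegative heating

Claude

*Autonomous unpublished manuscript*

**Abstract** The stationary heat equation with diffuse-grey nonlocal radiation and temperature-independent coefficients is considered. Its operator is known not to be monotone. It is shown that this operator is nevertheless strongly monotone on the states generated by nonnegative heat sources. In the energy norm of heat conduction, the constant is $\sqrt7/2-1$, whatever the geometry, the materials and the temperature. At these states, the numerical range of the linearized radiation term relative to conduction lies inside an explicit hyperbola. The constant and the hyperbola are optimal over all configurations, several cavities being allowed. Further results are a global residual error bound for bounded nonnegative approximations and a quasi-optimality estimate, with constant 2, for Galerkin approximations of the linearized and adjoint equations.

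**Keywords** Nonlocal radiation interface conditions · Strong monotonicity · Eigenvalue restriction · Numerical range · Picone identity · Galerkin approximation

## 1 Introduction

In the sublimation growth of semiconductor crystals, a graphite crucible $\Omega_s$ enclosing a gas-filled cavity $\Omega_g$ is heated to 2000–3000 K. Heat is conducted through both media and is exchanged by radiation between the points of the cavity wall $\Gamma_r$. With $\Gamma_0$ denoting the outer boundary, a heat source $u$ produces the temperature $y$ given by

$$
\begin{cases}
-\operatorname{div}(\kappa_s\nabla y)=u & \text{in }\Omega_s,\\
-\operatorname{div}(\kappa_g\nabla y)=0 & \text{in }\Omega_g,\\
\kappa_g\left(\frac{\partial y}{\partial n_r}\right)_g-\kappa_s\left(\frac{\partial y}{\partial n_r}\right)_s=\Phi\sigma|y|^3y & \text{on }\Gamma_r,\\
\kappa_s\frac{\partial y}{\partial n_0}+\varepsilon\sigma|y|^3y=\varepsilon\sigma y_0^4 & \text{on }\Gamma_0.
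\end{cases}\tag{SL}
$$

Here, the unit normals point out of $\Omega_s$, and $\Phi$ is the nonlocal radiation operator. Meyer and Yousept [10, 11] optimize the temperature gradient in $\Omega_g$ subject to (SL) and

$$
0\le u_a\le u\le u_b\ \text{ in }\Omega_s,\qquad y_a\le y\le y_b\ \text{ in }\Omega_g,\qquad y\le y_{\max}\ \text{ in }\Omega_s. \tag{1.1}
$$

The operator $A$ associated with (SL) is not monotone. For this reason, the existence theory relies on comparison, pseudomonotonicity and compactness, see [3, 8, 12]. The same difficulty arises for discretizations, cf. [1, 13]. In [9–11], the linearized equation is handled by the Fredholm alternative, under the "eigenvalue restriction" that $-1$ is not an eigenvalue of a compact operator $\mathcal F(y)$. Later, Druet et al. [4] established unique solvability of the linearized equation in an induction heating model, so bare invertibility is not claimed as new here. For a related radiative transfer system, linear stability is obtained in [6] under an additional spectral assumption.

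We ask where the spectrum of $\mathcal F(y)$ actually lies, and how close radiation can come to cancelling conduction. To our knowledge, this has not been investigated. Since the linearized radiation term is indefinite and grows like $y^3$, one might expect coercivity to fail at high temperatures. The sign of the control in (1.1) prevents this. With

$$\nu:=\frac{\sqrt7}{2}-1=0.3228\ldots$$

and the energy norm (1.2), our main result is the following:

*If $y_1,y_2$ solve* (SL) *with nonnegative sources, then*
$$\langle A(y_1)-A(y_2),y_1-y_2\rangle\ge\nu\|y_1-y_2\|^2,$$
*and every eigenvalue of $\mathcal F(y_1)$ belongs to the hyperbolic region*
$$\mathcal H:=\{\lambda\in\mathbb C\mid 2\sqrt7\,|\lambda|\le 9+8\operatorname{Re}\lambda\}.$$
*No constant larger than $\nu$ is valid for all configurations.*

More precisely, $\mathcal H$ is the closure of the union of the corresponding numerical ranges. The extremal configurations consist of many concentric cavities, so better constants may hold for a particular crucible. We also prove that the distance from such a state to any bounded nonnegative $H^1$-function is at most $1/\nu<3.1$ times the residual of that function.

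The proofs test the state equation with nonlinear functions of the state. For symmetric forms, this is the classical Picone or ground state argument, see e.g. [5] for nonlocal forms. Pairs of test functions built from two solutions appear in Brezis and Oswald [2]. The new point is that one pair can serve conduction, which acts on $y$, and radiation, which acts on $y^4$, at the same time. This depends on the exponent: for a radiation law $y^m$, $m>1$, the linearization is uniformly coercive exactly if $m<5$.

Section 2 recalls the weak formulation. The linearized and the nonlinear operator are studied in Sects. 3 and 4. Sharpness is proved in Sect. 5, and Sect. 6 contains the consequences for numerical methods.

### 1.1 General assumptions and notation

A set of data with the following properties is called a *configuration*.

**Assumption 1.1**

- ($\mathcal A_1$) $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma_0$. The set $\Omega_g$ is a nonempty union of finitely many Lipschitz domains with piecewise $\mathcal C^1$ boundaries, whose closures are disjoint and contained in $\Omega$. We put $\Gamma_r=\partial\Omega_g$ and $\Omega_s=\Omega\setminus\overline\Omega_g$.
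- ($\mathcal A_2$) The conductivity $\kappa\in L^\infty(\Omega)$, with restrictions $\kappa_s$ and $\kappa_g$, satisfies $\kappa\ge\kappa_{\min}>0$.
- ($\mathcal A_3$) The emissivity $\varepsilon\in L^\infty(\Gamma_0\cup\Gamma_r)$ satisfies $0<\varepsilon_{\min}\le\varepsilon\le1$. Moreover, $\sigma>0$, $y_0\in L^\infty(\Gamma_0)$, and $y_0\ge\theta$ with a constant $\theta>0$.

We write $V=H^1(\Omega)$ and $V_\infty=V\cap L^\infty(\Omega)$, and denote the complexification of $V$ by $V_{\mathbb C}$. The norm on $V$ is

$$
\|v\|^2=\int_\Omega\kappa|\nabla v|^2\,dx+\int_{\Gamma_0}\varepsilon\sigma\theta^3|v|^2\,ds, \tag{1.2}
$$

and $\|\cdot\|_*$ is the dual norm. The trace operator on $\Gamma_r$ is denoted by $\tau_r$ and is usually omitted.

## 2 The state equation

**Definition 2.1** The radiation operator is $\Phi=(I-K)(I-(1-\varepsilon)K)^{-1}\varepsilon$, where $K$ is the integral operator on $\Gamma_r$ with kernel

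$$
\omega(x,z)=\Xi(x,z)\frac{[n_r(z)\cdot(x-z)]\,[n_r(x)\cdot(z-x)]}{c_N|x-z|^{N+1}},\qquad c_2=2,\quad c_3=\pi.
$$

Here, $\Xi(x,z)=1$ if the open segment from $x$ to $z$ lies in $\Omega_g$, and $\Xi(x,z)=0$ otherwise. We set

$$\mathcal R(f,\varphi)=\sigma\int_{\Gamma_r}(\Phi f)\varphi\,ds.$$

The kernel $\omega$ is symmetric and nonnegative, and $K1=1$ because the cavities are closed, see [12]. We use these facts through the following known representation, cf. [3, 8].

**Lemma 2.1** *The operator $\Phi$ is bounded on $L^2(\Gamma_r)$, and there is a symmetric kernel $k\ge0$ with $\int_{\Gamma_r}k(x,z)\,ds_z=\varepsilon(x)$ such that*

$$
\mathcal R(f,\varphi)=\frac\sigma2\int_{\Gamma_r}\int_{\Gamma_r}k(x,z)\,(f(x)-f(z))(\varphi(x)-\varphi(z))\,ds_z\,ds_x. \tag{2.1}
$$

*Proof* By Schur's test, $K$ has norm at most one in every $L^p(\Gamma_r)$. The Neumann series gives

$$\Phi=\varepsilon-H,\qquad H=\sum_{j\ge0}\varepsilon K((1-\varepsilon)K)^j\varepsilon.$$

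Each summand has a symmetric nonnegative kernel. Let $k$ be the sum of these kernels. From $(I-(1-\varepsilon)K)1=\varepsilon$ we obtain $H1=\varepsilon$, and (2.1) follows by symmetrization. □

**Definition 2.2**

(i) For $y\in V_\infty$, $u\in L^2(\Omega_s)$ and $\varphi\in V$, we define

$$
\begin{aligned}
\langle A(y),\varphi\rangle&=\int_\Omega\kappa\nabla y\cdot\nabla\varphi\,dx+\mathcal R(|y|^3y,\varphi)+\int_{\Gamma_0}\varepsilon\sigma|y|^3y\,\varphi\,ds,\\
\langle\ell_u,\varphi\rangle&=\int_{\Omega_s}u\varphi\,dx+\int_{\Gamma_0}\varepsilon\sigma y_0^4\varphi\,ds.
\end{aligned}
$$

We call $y$ a weak solution of (SL) if $A(y)=\ell_u$.

(ii) The set of supersolutions is

$$\mathcal S=\{y\in V_\infty\mid y\ge\theta,\ \langle A(y),\varphi\rangle\ge0\text{ for all }0\le\varphi\in V\}.$$

The next result is also known, see [8, 9]. We recall the argument because several cavities are admitted.

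**Theorem 2.1** *For every $0\le u\in L^2(\Omega_s)$, problem* (SL) *has a weak solution $y=\mathcal G(u)\in\mathcal S$.*

*Proof* For $M>\|y_0\|_{L^\infty}$, let $\chi$ be the projection of $\mathbb R$ onto $[\theta,M]$. Replace $|y|^3y$ by $\chi(y)^4$ on $\Gamma_r$ and by $\chi(y)^4+\theta^3(y-\chi(y))$ on $\Gamma_0$. The resulting operator is the Riesz map of $V$ plus a continuous map with relatively compact range. Hence Schauder's theorem provides a solution $y$.

Test with $\varphi=\min(y-\theta,0)$ and with $\varphi=\max(y-t,0)$, where $t\ge\|y_0\|_{L^\infty}$. In both cases the nonlocal term is nonnegative by (2.1), so that $\|\varphi\|^2\le\int_{\Omega_s}u\varphi\,dx$. The first choice gives $y\ge\theta$. Since $N\le3$, the second gives an upper bound independent of $M$ by Stampacchia's lemma [7]. For large $M$, the truncation is therefore inactive. □

Uniqueness in $\mathcal S$ is also contained in Theorem 4.1 below.

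## 3 The linearized operator

**Definition 3.1** For $y\in\mathcal S$ and $h,\varphi\in V_{\mathbb C}$, let

$$
\begin{aligned}
\mathfrak b(h,\varphi)&=\int_\Omega\kappa\nabla h\cdot\nabla\bar\varphi\,dx+4\int_{\Gamma_0}\varepsilon\sigma y^3h\bar\varphi\,ds,\\
\mathfrak f(h,\varphi)&=4\mathcal R(y^3h,\bar\varphi),
\end{aligned}
$$

so that $\mathfrak a=\mathfrak b+\mathfrak f$ is the form of the derivative $A'(y)$. As in [10], the operators belonging to $\mathfrak b$ and $\mathfrak f$ are called $B(y)$ and $F(y)$. We consider $\mathcal F(y)=\tau_rB(y)^{-1}F(y)$ on $L^2(\Gamma_r)$ and define the numerical range

$$W(y)=\{\mathfrak f(h,h)/\mathfrak b(h,h)\mid 0\ne h\in V_{\mathbb C}\}.$$

The analysis rests on a two-point inequality with a parameter from the disc

$$
D=\{w\in\mathbb C\mid |3w-2|^2\le4\operatorname{Re}w\}=\Big\{w\in\mathbb C\ \Big|\ \Big|w-\frac89\Big|\le\frac{2\sqrt7}9\Big\}.
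$$

**Lemma 3.1** *For $w\in D$, $y_1,y_2>0$ and $h_1,h_2\in\mathbb C$, it holds that*

$$
4\operatorname{Re}\big[w\,(y_2^3h_2-y_1^3h_1)(\bar h_2-\bar h_1)\big]\ge(y_2^4-y_1^4)\Big(\frac{|h_2|^2}{y_2}-\frac{|h_1|^2}{y_1}\Big).
$$

*Proof* Join $(y_1,h_1)$ to $(y_2,h_2)$ by the curve $(y(t),h(t))$, $t\in[0,1]$, along which $y^4$ and $y^3h$ are affine. Since $(y^4)'$ and $(y^3h)'$ are constant, the difference of the two sides is the integral of

$$4\operatorname{Re}\big[w(y^3h)'\bar h'\big]-(y^4)'\big(|h|^2/y\big)'.$$

With $\xi=hy'/y$, this expression equals

$$4y^3\Big(\operatorname{Re}w\,|h'|^2+\operatorname{Re}\big[(3w-2)\xi\bar h'\big]+|\xi|^2\Big),$$

which is nonnegative for $w\in D$. □

**Theorem 3.1** *Let $y\in\mathcal S$. Then $W(y)\subset\mathcal H$, and every $h\in V_{\mathbb C}$ satisfies*

$$\operatorname{Re}\mathfrak a(h,h)\ge\nu\,\mathfrak b(h,h)\ge\nu\|h\|^2, \tag{3.1}$$

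$$|\operatorname{Im}\mathfrak a(h,h)|\le\sqrt3\,\operatorname{Re}\mathfrak a(h,h). \tag{3.2}$$

*Proof* Let first $h$ be bounded. Then $\varphi=|h|^2/y$ is a nonnegative element of $V$, and Picone's identity reads

$$\nabla y\cdot\nabla\varphi=|\nabla h|^2-\Big|\nabla h-\frac hy\nabla y\Big|^2.$$

For $w\in D$, we apply in turn Lemmas 2.1 and 3.1, the inequality $\langle A(y),\varphi\rangle\ge0$, and this identity:

$$
\begin{aligned}
\operatorname{Re}\big[w\,\mathfrak f(h,h)\big]&\ge\mathcal R(y^4,\varphi)\\
&\ge-\int_\Omega\kappa\nabla y\cdot\nabla\varphi\,dx-\int_{\Gamma_0}\varepsilon\sigma y^3|h|^2\,ds\ \ge\ -\mathfrak b(h,h).
\end{aligned}
$$

By density, $1+\operatorname{Re}(w\lambda)\ge0$ for all $\lambda\in W(y)$ and $w\in D$. Minimizing over $w$ yields

$$1+\frac89\operatorname{Re}\lambda-\frac{2\sqrt7}9|\lambda|\ge0,$$

that is, $\lambda\in\mathcal H$. The choice $w=(8+2\sqrt7)/9=1/(1-\nu)$ gives (3.1). Finally, the points $w=1\pm i/\sqrt3$ belong to $D$. As their real part is one, they satisfy $\operatorname{Re}[w\,\mathfrak a(h,h)]\ge0$, which is (3.2). □

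**Corollary 3.1** *Let $y=\mathcal G(u)$ with $u\ge0$. Then all eigenvalues of $\mathcal F(y)$ lie in $\mathcal H$ and have distance at least $\nu$ from $-1$. Moreover, $A'(y):V\to V^*$ has an inverse of norm at most $1/\nu$.*

*Proof* Note that $0\in\mathcal H$. If $\mathcal F(y)\psi=\lambda\psi$ with $\lambda\ne0$ and $\psi\ne0$, put $h=B(y)^{-1}F(y)\psi$. Then $\tau_rh=\lambda\psi\ne0$ and $\lambda\mathfrak b(h,h)=\mathfrak f(h,h)$, so $\lambda\in W(y)$. The assertions now follow from Theorem 3.1 and the Lax–Milgram lemma. □

In particular, every admissible control in [10] satisfies the eigenvalue restriction, with a margin that depends on none of the data.

*Remark 3.1* Positivity of $y$ alone does not suffice in any configuration. By (2.1), some coordinate function satisfies $\mathcal R(x_i,x_i)>0$. Let $\psi^3=x_i+\text{const}\ge1$, and let $h$ be smooth, with $h=1-\eta\psi^3$ on $\Gamma_r$ and $h=0$ on $\Gamma_0$. For small $\eta>0$,

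$$\mathcal R(\psi^3h,h)=-\eta\,\mathcal R(x_i,x_i)+O(\eta^2)<0.$$

Hence $\langle A'(M\psi)h,h\rangle\to-\infty$ as $M\to\infty$.

## 4 The nonlinear operator

In view of Remark 3.1, estimate (3.1) cannot simply be integrated along a segment that leaves $\mathcal S$. We therefore construct a nonlinear counterpart of the test function $|h|^2/y$. Two pairs of parameters will be used:

$$(c,R)=(1-\nu,\,1)\qquad\text{and}\qquad(c,R)=(7/8,\,2).$$

Both satisfy $2/3<c<1$ and

$$(R^2+R+1-2c)^2\le4cR^3. \tag{4.1}$$

Indeed, (4.1) reads $(\sqrt7-1)^2\le8-2\sqrt7$ in the first case and $441/16\le28$ in the second.

**Definition 4.1** Let $r_0\in(0,1)$ solve $1+r_0+r_0^2=2c$. We define the continuous increasing function

$$
\rho(r)=\begin{cases}r^3&\text{if }0\le r\le r_0,\\ 1+2c(r-1)&\text{if }r\ge r_0,\end{cases}
$$

and set

$$g(r)=\int_r^1\rho(t)\,dt,\qquad E(r)=g(r)-(1-r)\rho(r),\qquad\Psi(v,y)=y\,g(v/y)$$

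for $r,v\ge0$ and $y>0$. For $s\ge0$ and real vectors $X,Y$, we write

$$Q_s=s|X|^2+(\rho(r)-s)\,X\cdot Y+E(r)|Y|^2.$$

The function $\Psi$ is continuously differentiable. If $v$ and $y$ are functions of one or several variables, and $r=v/y$, $X=\nabla(y-v)$, $Y=\nabla y$, then the chain rule gives

$$
\nabla\Psi=\rho X+EY,\qquad s\,\nabla v\cdot\nabla(v-y)+\nabla y\cdot\nabla\Psi=Q_s. \tag{4.2}
$$

The value $s=1$ corresponds to conduction, and $s=r^3$ corresponds to radiation.

**Lemma 4.1** *For all $r\ge0$ and all $X,Y$, the following holds:*

(i) $1-r-c(1-r)^2\le g(r)\le1-r$.

(ii) $Q_1\ge(1-c)|X|^2$.

(iii) *If $r\le R$, then $Q_{r^3}\ge0$.*

(iv) *If $c=1-\nu$ and $r\le1$, then $Q_1\ge\nu|\rho X+EY|^2$.*

*Proof* (i) For $r\ge r_0$, the first inequality is an equality. For $r<r_0$, integrate $1+2c(t-1)\le\rho(t)\le1$ over $[r,1]$.

(ii) It suffices to show that

$$(1-\rho)^2\le4cE. \tag{4.3}$$

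For $r\ge r_0$, we have $E=c(1-r)^2$ and equality holds. On $(0,r_0)$, the identity $E'=-(1-r)\rho'$ gives

$$\big(4cE-(1-\rho)^2\big)'=2\rho'\,(1-r)(1+r+r^2-2c)\le0.$$

Thus (4.3) holds on $[0,r_0]$ as well.

(iii) Since $E\ge0$, we need $(r^3-\rho)^2\le4r^3E$. For $r\le r_0$, the left-hand side vanishes. For $r\ge r_0$, we have $r^3-\rho=(r-1)(r^2+r+1-2c)$ with a nonnegative second factor. Hence it suffices that

$$r^{-3/2}(r^2+r+1-2c)\le2\sqrt c.$$

The left-hand side has the derivative $\frac12r^{-5/2}(r^2-r+6c-3)>0$, and the inequality holds at $r=R$ by (4.1).

(iv) For $r=1$, we have $\rho=1$ and $E=0$, and the claim is clear. Let $r<1$, and put $Z=(1-\rho)Y$ and $\eta=E/(1-\rho)^2$. From (4.3) and $c<3/4$ we get $\eta\ge1/3$. Since $\rho(r)\le r$,

$$E=\int_r^1(\rho(t)-\rho(r))\,dt\le(1-r)(1-\rho)\le(1-\rho)^2,$$

so that $\eta\le1$. Consequently,

$$Q_1=|X|^2-X\cdot Z+\eta|Z|^2\ge\Big(\eta-\frac14\Big)|Z|^2\ge\frac34|\eta Z|^2.$$

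Together with (ii), this gives $Q_1\ge\nu\max(|X|^2,|\eta Z|^2)$. The assertion follows because $\rho X+EY=\rho X+(1-\rho)\eta Z$ is a convex combination of $X$ and $\eta Z$. □

For $v\ge0$ and $y>0$, part (i) and the inequality $(1-r)(1-r^4)\ge(1-r)^2$ imply

$$
\Psi(v,y)\le y-v,\qquad v^4(v-y)+y^4\Psi(v,y)\ge(1-c)\,y^3(v-y)^2. \tag{4.4}
$$

The next lemma transfers differential inequalities to the nonlocal term.

**Lemma 4.2** *Let $\alpha,\beta$ be $\mathcal C^1$-functions on $[0,\infty)\times(0,\infty)$, and let $R'\in[1,\infty]$. Suppose that*

$$v^3v'\,\alpha(v,y)'+y^3y'\,\beta(v,y)'\ge0 \tag{4.5}$$

*along every smooth curve in the cone $\{y>0,\ 0<v\le R'y\}$. Then*

$$\mathcal R(v^4,\alpha(v,y))+\mathcal R(y^4,\beta(v,y))\ge0$$

*for all $v,y\in L^\infty(\Gamma_r)$ with $y\ge\theta$ and $0\le v\le R'y$.*

*Proof* Join two points $(v_1,y_1)$ and $(v_2,y_2)$ of the cone by the curve along which $v^4$ and $y^4$ are affine. This curve stays in the cone, and integration of (4.5) yields

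$$(v_2^4-v_1^4)\big(\alpha(v_2,y_2)-\alpha(v_1,y_1)\big)+(y_2^4-y_1^4)\big(\beta(v_2,y_2)-\beta(v_1,y_1)\big)\ge0.$$

By continuity, this remains true if $v_1$ or $v_2$ vanishes. Now apply (2.1). □

**Theorem 4.1** (Residual bound and strong monotonicity) *Let $y\in\mathcal S$.*

(i) *Every nonnegative $v\in V_\infty$ satisfies*
$$\nu\|v-y\|\le\|A(v)-A(y)\|_*.$$

(ii) *Every $v\in\mathcal S$ satisfies*
$$\langle A(v)-A(y),v-y\rangle\ge\nu\|v-y\|^2.$$

*Proof* Take $(c,R)=(1-\nu,1)$ and define

$$
T(v,y)=\begin{cases}v-y&\text{if }v\le y,\\ \Psi(y,v)&\text{if }v\ge y.\end{cases}
$$

Since $g(1)=E(1)=0$ and $\rho(1)=1$, the function $T$ is of class $\mathcal C^1$ on $[0,\infty)^2\setminus\{0\}$. For $0\le v\in V_\infty$, the functions $\alpha=T(v,y)$ and $\beta=T(y,v)$ thus belong to $V_\infty$. By Lemma 4.1(i),

$$\alpha\le v-y,\qquad\beta\le y-v,\qquad|\alpha|\le|v-y|, \tag{4.6}$$

and $\alpha$ vanishes only where $v=y$. We claim that

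$$\langle A(v),\alpha\rangle+\langle A(y),\beta\rangle\ge\nu\max\big(\|v-y\|^2,\|\alpha\|^2\big). \tag{4.7}$$

Where $v\le y$, we have $\alpha=v-y$ and $\beta=\Psi(v,y)$. Where $v\ge y$, the same holds with $(v,\alpha)$ and $(y,\beta)$ interchanged. Hence (4.2) and Lemma 4.1(ii), (iv) give

$$\nabla v\cdot\nabla\alpha+\nabla y\cdot\nabla\beta\ge\nu\max\big(|\nabla(v-y)|^2,|\nabla\alpha|^2\big)\quad\text{a.e. in }\Omega.$$

Likewise, (4.4) gives

$$v^4\alpha+y^4\beta\ge\nu\max(v,y)^3(v-y)^2\ge\nu\theta^3(v-y)^2\ge\nu\theta^3\alpha^2\quad\text{a.e. on }\Gamma_0.$$

Finally, at points with $v\le y$, the left-hand side of (4.5) equals $y^3Q_{r^3}$, which is nonnegative by Lemma 4.1(iii). By symmetry, (4.5) also holds where $v\ge y$. Lemma 4.2 with $R'=\infty$ shows that the contribution of $\Gamma_r$ is nonnegative. This proves (4.7).

Since $y\in\mathcal S$ and $\alpha+\beta\le0$, we infer that

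$$
\begin{aligned}
\langle A(v)-A(y),\alpha\rangle&=\langle A(v),\alpha\rangle+\langle A(y),\beta\rangle-\langle A(y),\alpha+\beta\rangle\\
&\ge\nu\|v-y\|\,\|\alpha\|.
\end{aligned}
$$

As $\alpha\ne0$ unless $v=y$, this yields (i). If also $v\in\mathcal S$, then (4.6) implies

$$\langle A(v),v-y\rangle+\langle A(y),y-v\rangle\ge\langle A(v),\alpha\rangle+\langle A(y),\beta\rangle,$$

and (ii) follows from (4.7). □

**Corollary 4.1** *For all nonnegative $u_1,u_2\in L^2(\Omega_s)$, it holds that*

$$
(u_1-u_2,\ \mathcal G(u_1)-\mathcal G(u_2))_{L^2(\Omega_s)}\ge\nu\,\|\mathcal G(u_1)-\mathcal G(u_2)\|^2. \tag{4.8}
$$

Numerical approximations are in general not supersolutions. For them, we use the second pair of parameters.

**Theorem 4.2** *Let $y\in\mathcal S$, and let $v\in V_\infty$ be nonnegative with $v\le2y$ on $\Gamma_r$. Then*

$$\langle A(v)-A(y),v-y\rangle\ge\tfrac18\|v-y\|^2.$$

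*Proof* Take $(c,R)=(7/8,2)$. Since $y\in\mathcal S$ and $\Psi(v,y)\le y-v$, the left-hand side is at least

$$\langle A(v),v-y\rangle+\langle A(y),\Psi(v,y)\rangle.$$

By (4.2), Lemma 4.1(ii) and (4.4), the integrals over $\Omega$ and $\Gamma_0$ add up to at least $\frac18\|v-y\|^2$. The contribution of $\Gamma_r$ is nonnegative by Lemma 4.1(iii) and Lemma 4.2 with $R'=2$. □

## 5 Sharpness

The extremal configurations are stacks of radiation shields. A fixed amount of heat passes through them, alternately by conduction and by radiation.

**Lemma 5.1** *Let $\zeta\in\mathbb C$ with $d:=1-2\operatorname{Re}\zeta>0$. Then*

$$\Lambda(\zeta):=(3+\zeta)\bar\zeta/d$$

*is a limit of quotients $\mathfrak f(h,h)/\mathfrak b(h,h)$, taken at states of nonnegative controls in suitable configurations. The functions $h$ vanish on $\Gamma_0$, and they are real if $\zeta$ is real.*

*Proof* Let $n\ge2$ and $\delta\in(0,1)$. Denote by $B_i$ the ball of radius $i$ around the origin, and put

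$$\Omega=B_{2n+1},\qquad D_i=B_{i+1}\setminus\overline B_i,\qquad\Omega_g=D_1\cup D_3\cup\dots\cup D_{2n-1}.$$

For $\varphi\in V$, let $\varphi_i$ be its mean value over $\partial B_i$. Let $\mathcal X$ be the space of continuous radial functions that are constant in $B_1$ and harmonic in each $D_i$. An element $h\in\mathcal X$ is determined by $h_1,\dots,h_{2n+1}$. If $\kappa$ is constant in $D_i$, then

$$\int_{D_i}\kappa\nabla h\cdot\nabla\varphi\,dx=C_i(h_i-h_{i+1})(\varphi_i-\varphi_{i+1}), \tag{5.1}$$

and any value $C_i>0$ can be achieved by the choice of $\kappa$.

In the cavity $D_{2j-1}$, take emissivity one on the outer wall and a constant emissivity $\varepsilon_j$ on the inner wall. The inner wall sees only the outer one. For radial $f$, this gives $\Phi f=\varepsilon_j(f_{2j-1}-f_{2j})$ on the inner wall. On the outer wall $\Phi f$ is constant by symmetry, and its integral over both walls vanishes. Thus, with $G_j=\sigma\varepsilon_j|\partial B_{2j-1}|$,

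$$\mathcal R(f,\varphi)=\sum_{j=1}^nG_j(f_{2j-1}-f_{2j})(\varphi_{2j-1}-\varphi_{2j}). \tag{5.2}$$

Now prescribe the temperatures

$$t_{2n+1}=2\theta,\qquad t_{2j}=e^{d\delta}t_{2j+1},\qquad t_{2j-1}=e^\delta t_{2j}\qquad(j=1,\dots,n),$$

and choose the materials such that

$$
C_{2j}=\frac{J}{t_{2j}-t_{2j+1}},\qquad C_{2j-1}=\frac{\delta J}{t_{2j-1}-t_{2j}},\qquad G_j=\frac{(1-\delta)J}{t_{2j-1}^4-t_{2j}^4}.
$$

On $\Gamma_0$, let $y_0=\theta$ and $15\varepsilon\sigma\theta^4|\Gamma_0|=J$. Here, $J>0$ is so small that all emissivities are at most one. Let $\kappa=1$ and $u=J/|B_1|$ in $B_1$, and let $u=0$ elsewhere. Define $y$ as the element of $\mathcal X$ with values $t_i$, increased in $B_1$ by $u\,(1-|x|^2)/(2N)$.

In $\langle A(y)-\ell_u,\varphi\rangle$, the core contributes $-J\varphi_1$, each shell contributes $J(\varphi_i-\varphi_{i+1})$, and $\Gamma_0$ contributes $J\varphi_{2n+1}$. The sum vanishes, so $y=\mathcal G(u)$.

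Next, define $h$ in the complexification of $\mathcal X$ by $h_1=h_{2n+1}=0$, $h_{2n}=\sqrt{t_{2n}}$, and

$$h_{2j-1}=e^{\zeta\delta}h_{2j},\qquad h_{2j-2}=e^{d\delta}h_{2j-1}\qquad(j=n,\dots,2).$$

Since $2d+2\operatorname{Re}\zeta=d+1$, we have $|h_{2j}|^2=t_{2j}$ for all $j$. From (5.1) and (5.2), we obtain

$$
\begin{aligned}
\frac{\mathfrak b(h,h)}J&=(n-1)\Big(1-e^{-d\delta}+\delta\,\frac{|e^{\zeta\delta}-1|^2}{e^\delta-1}\Big)+b_0,\\
\frac{\mathfrak f(h,h)}J&=4(n-1)(1-\delta)\frac{(e^{(3+\zeta)\delta}-1)(e^{\bar\zeta\delta}-1)}{e^{4\delta}-1}+f_0.
\end{aligned}
$$

The terms $b_0=\delta/(e^\delta-1)+1/(1-e^{-d\delta})$ and $f_0=4(1-\delta)/(e^{4\delta}-1)$ come from the first and last shells and do not depend on $n$. Letting $n\to\infty$ and then $\delta\to0$, the quotient tends to $\Lambda(\zeta)$. □

**Theorem 5.1** *Let $N\in\{2,3\}$. The union of the sets $W(\mathcal G(u))$ over all configurations and all $u\ge0$ is dense in $\mathcal H$. Over this class, the constant $\nu$ in the first inequality of* (3.1) *and in* (4.8)*, and the constant $\sqrt3$ in* (3.2)*, are optimal.*

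*Proof* Let $\lambda=\lambda_1+i\lambda_2\in\mathcal H$. Then $\lambda_1>-2$, and squaring the defining inequality gives

$$\lambda_1\ge\sqrt{7\Big(\frac14+\frac{\lambda_2^2}9\Big)}-2. \tag{5.3}$$

For $d>0$ and $\zeta=(1-d)/2-id\lambda_2/3$, we compute

$$\Lambda(\zeta)=d\Big(\frac14+\frac{\lambda_2^2}9\Big)+\frac7{4d}-2+i\lambda_2.$$

As $d$ varies, the real part takes every value allowed by (5.3). Hence Lemma 5.1 proves the density. The points $\lambda=\nu-1$ and $\lambda=-1+\frac34(1+i\sqrt3)$ belong to $\mathcal H$, so (3.1) and (3.2) are sharp.

Suppose now that (4.8) holds in all configurations with a constant $\nu'$. Take $\zeta=(1-\sqrt7)/2$, for which $\Lambda(\zeta)=\nu-1$, and let $u,y,h$ be as in the proof of Lemma 5.1. By (5.1) and (5.2), for small $w\in\mathcal X$,

$$\langle A(y+w)-A(y),\varphi\rangle=\sum_{i=1}^{2n+1}P_i(w)\,\varphi_i$$

with a smooth map $P$ satisfying $P(0)=0$. The derivative $P'(0):\mathcal X\to\mathbb R^{2n+1}$ is injective by (3.1), and hence invertible. Let $\mu\mapsto w(\mu)$ be the local inverse of $P$.

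Every sphere $\partial B_i$ borders on $\Omega_s$. For small $\mu\ge0$, the functional $\varphi\mapsto\sum_i\mu_i\varphi_i$ is therefore the limit in $V^*$ of nonnegative sources $u_l\in L^2(\Omega_s)$ supported in thin layers. Theorem 4.1(i) shows that $\mathcal G(u+u_l)\to y+w(\mu)$ in $V$. Passing to the limit in (4.8), we find for small $\mu,\tilde\mu\ge0$ that

$$\sum_i(\mu_i-\tilde\mu_i)\big(w(\mu)-w(\tilde\mu)\big)_i\ge\nu'\|w(\mu)-w(\tilde\mu)\|^2.$$

Write $P'(0)h=\mu^+-\mu^-$ with $\mu^\pm\ge0$. Insert $\mu=s\mu^+$ and $\tilde\mu=s\mu^-$, divide by $s^2$, and let $s\downarrow0$. This gives $\mathfrak a(h,h)\ge\nu'\|h\|^2$. Since $h=0$ on $\Gamma_0$, we have $\|h\|^2=\mathfrak b(h,h)$, and Lemma 5.1 implies $\nu'\le\nu$. □

*Remark 5.1* For a radiation law $y^m$ with $m>1$, the proofs of Lemma 3.1, Theorem 3.1 and Lemma 5.1 lead to

$$D=\{w\mid|(m-1)w-2|^2\le4\operatorname{Re}w\},\qquad\Lambda(\zeta)=(m-1+\zeta)\bar\zeta/d.$$

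The largest real point of $D$ is $2/(m-\sqrt{2m-1})$, and the minimum of $\Lambda$ over real $\zeta$ is $-(m-\sqrt{2m-1})/2$. The optimal constant in $\operatorname{Re}\mathfrak a\ge\nu_m\mathfrak b$ is thus

$$\nu_m=1-\frac{m-\sqrt{2m-1}}2,$$

which is positive exactly for $m<5$.

## 6 Consequences for the numerical treatment

Theorem 4.1(i) is an a posteriori estimate. For $u\ge0$, every nonnegative $v\in V_\infty$, however it was computed, satisfies

$$\|v-\mathcal G(u)\|\le3.1\,\|A(v)-\ell_u\|_*.$$

We now derive a priori estimates by the classical arguments of Céa and Zarantonello. They require neither a fine mesh nor a discrete maximum principle. All integrals are understood to be evaluated exactly. For $y\in\mathcal S$, the symmetric part of $\mathfrak a$ is, by (3.1), an equivalent inner product $(\cdot,\cdot)_y$ on $V$. Its norm is denoted by $\|\cdot\|_y$.

**Theorem 6.1** *Let $y\in\mathcal S$, $\xi\in V^*$, and let $V_0\subset V$ be any closed subspace. The equation $A'(y)p=\xi$ has a unique Galerkin solution $\hat p\in V_0$, and*

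$$\|p-\hat p\|_y\le2\min_{\varphi\in V_0}\|p-\varphi\|_y.$$

*The same holds for the adjoint equation $A'(y)^*p=\xi$. The factor 2 is optimal over all configurations, states and subspaces.*

*Proof* Unique solvability follows from (3.1). Write $\mathfrak a(h,\varphi)=((I+S)h,\varphi)_y$ with a skew-adjoint operator $S$. Applied to $h+i\varphi$ with real $h,\varphi$, inequality (3.2) reads

$$2|(Sh,\varphi)_y|\le\sqrt3\,\big(\|h\|_y^2+\|\varphi\|_y^2\big).$$

It is therefore equivalent to $\|S\|\le\sqrt3$. Hence $\|(I\pm S)h\|_y^2=\|h\|_y^2+\|Sh\|_y^2\le4\|h\|_y^2$. For $\varphi\in V_0$, Galerkin orthogonality gives

$$\|p-\hat p\|_y^2=\mathfrak a(p-\hat p,p-\varphi)\le2\|p-\hat p\|_y\|p-\varphi\|_y.$$

For the adjoint equation, replace $S$ by $-S$.

By Theorem 5.1, there are configurations, states and unit vectors $h$ for which $s=\|Sh\|_y$ is arbitrarily close to $\sqrt3$. Take $V_0=\operatorname{span}\{h\}$ and $p=Sh$. Then $p$ is orthogonal to $h$ and $\hat p=-s^2h$. The Galerkin error thus exceeds the best approximation error by the factor $\sqrt{1+s^2}$. □

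This applies, for every penalty parameter, to the adjoint equation of the Moreau-Yosida regularized problem in [10, Theorem 4.1].

For the nonlinear equation, we use the state constraints in (1.1). Suppose that their bounds are constants with $0<y_b\le2y_a$, as is the case throughout the range 2000–3000 K. Put

$$\mathcal K=\{v\in V\mid0\le v\le\max(y_b,y_{\max})\text{ in }\Omega,\ v\le2y_a\text{ on }\Gamma_r\}.$$

By Lemma 2.1 and the trace theorem, $A$ is Lipschitz continuous from $\mathcal K$ to $V^*$. Its Lipschitz constant $L$ depends on the configuration and the bounds.

**Theorem 6.2** *Let the bounds be as above, and let $y=\mathcal G(u)$, $u\ge0$, satisfy the state constraints in* (1.1).

(i) *For every finite-dimensional subspace $V_0\subset V$, there is $\hat y\in\mathcal K\cap V_0$ with*
$$\langle A(\hat y)-\ell_u,v-\hat y\rangle\ge0\qquad\forall v\in\mathcal K\cap V_0.$$
*Every such $\hat y$ satisfies*
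$$\|y-\hat y\|\le8L\min_{v\in\mathcal K\cap V_0}\|y-v\|.$$

(ii) *Let $\mathcal P$ be the projection onto $\mathcal K$ in $V$, and let $\mathcal J:V\to V^*$ be the Riesz map. For every $v_0\in\mathcal K$, the iterates*
$$v_{n+1}=\mathcal P\Big(v_n-\frac1{8L^2}\mathcal J^{-1}(A(v_n)-\ell_u)\Big)$$
*satisfy*
$$\|v_{n+1}-y\|^2\le\Big(1-\frac1{64L^2}\Big)\|v_n-y\|^2.$$

*Proof* We have $y\in\mathcal K$ and $y\ge y_a$ on $\Gamma_r$. Hence Theorem 4.2 applies to every $v\in\mathcal K$.

(i) The set $\mathcal K\cap V_0$ is nonempty, convex and compact, so the variational inequality is solvable by Brouwer's theorem, see [7]. For $v\in\mathcal K\cap V_0$,

$$\tfrac18\|\hat y-y\|^2\le\langle A(\hat y)-\ell_u,\hat y-y\rangle\le\langle A(\hat y)-A(y),v-y\rangle\le L\|\hat y-y\|\,\|v-y\|.$$

(ii) The projection $\mathcal P$ is nonexpansive and fixes $y$. With $\tau=1/(8L^2)$, expanding the square gives

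$$\|v_{n+1}-y\|^2\le\Big(1-\frac\tau4+\tau^2L^2\Big)\|v_n-y\|^2,$$

which is the assertion. □
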